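# No Black-Box Dovetailing for Expected Run-Times of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ert calculus of Kaminski, Katoen, Matheja and Olmedo charges a choice between two programs the maximum or a weighted average of their expected run-times. For equivalent deterministic programs, dovetailing achieves the minimum up to a constant. We determine what can be achieved for almost-surely terminating programs with the same outcome distribution, when they may be started, suspended and abandoned as black boxes and only their own steps are counted.

A bound in terms of the expected run-times is achievable exactly when it dominates a fixed weighted average. Suppose instead that the run-times have $L^q$-norms at most $a\le b$, in unknown order. For a fixed finite set of outcomes, the optimal expected time is then $\Theta\big(a(b/a)^{q/(3q-2)}\big)$. Positive almost-sure termination can always be inherited from whichever program has it if and only if the set of outcomes is finite. Finally, we give two explicit array programs, equivalent under a precondition, for which no program reading boundedly many cells per step improves on the order of the maximum in the worst case.

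## 1 Introduction

Of two algorithms for the same task, each is often faster on some inputs. For deterministic programs there is no need to choose. One *dovetails* them, executing their steps alternately until one finishes. The minimum of two run-time bounds is thus again a run-time bound, up to a constant factor of the kind that Nielson's logic [16] ignores.

Kaminski, Katoen, Matheja and Olmedo [8] extend Nielson's approach to probabilistic programs by a transformer $\mathsf{ert}$. If $C_1$ and $C_2$ have expected run-times $b_1$ and $b_2$, their rules for non-deterministic choice and for a conditional whose guard holds with probability $\lambda$ give
$$\max\{b_1,b_2\}\qquad\text{and}\qquad 1+\lambda b_1+(1-\lambda)b_2 .$$
These rules are exact when a demon or a coin resolves the choice. We ask how far they can be improved when an implementer resolves it. The implementer may experiment with both branches and is promised that they have the same outcome distribution.

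Plain dovetailing is incorrect here. The program
$$C_{\mathit{coin}}:\quad r:\approx\tfrac12\langle0\rangle+\tfrac12\langle1\rangle;\ \ \texttt{if}\ (r=1)\ \{\texttt{skip}\}\ \texttt{else}\ \{\texttt{empty}\}$$
produces a fair bit, but the first of two dovetailed copies to finish yields $0$ with probability $3/4$. One might hope to repair this by pilot runs, restarts or a correction step. We show that, in terms of expected run-times, no repair improves on a coin toss. Our results are as follows.

1. A single black-box construction can guarantee expected time $\varphi(b_1,\dots,b_k)$ if and only if $\varphi$ dominates a fixed convex combination of the $b_i$ (Theorem 1). This holds already for one-bit outcomes. No function of $\min\{b_1,b_2\}$ is achievable, and among symmetric rules the maximum can be improved by at most a factor of two.

2. Higher moments help only polynomially. Let one run-time have $L^q$-norm at most $a$ and the other at most $b\ge a$, without our knowing which is which. For a fixed finite set of outcomes the optimal expected time is $\Theta(a(b/a)^{q/(3q-2)})$ (Theorems 2 and 3). This is $b$ for means, $\sqrt{ab}$ for second moments, and $a^{2/3}b^{1/3}$ for worst-case bounds.

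3. For finitely many outcomes, one black-box construction has finite expected time whenever at least one of the two programs does. For infinitely many outcomes, none has (Theorems 4 and 5).

4. Knowing the program text need not help. We exhibit two array programs that are equivalent under a precondition, and one of which takes three steps on each admissible input. Every equivalent program reads, on some admissible inputs, a number of cells at least proportional to the expected run-time of the slower one (Theorem 6).

*Related work.* Dovetailing underlies the optimal algorithms of Levin [11] and Hutter [7]. Restart strategies [12] and algorithm portfolios [4] extend it to Las Vegas algorithms, where the distribution of the answer does not matter. It is well known that interrupting a sampler biases its output; see Glynn and Heidelberger [3], Fill [2] and Murray et al. [13]. The closest work we know is by Neufeld et al. [15], who compete with the best of several unbiased estimators with random running times. Their aim is to estimate a mean over many runs, whereas we need one exact sample. We know of no earlier bounds for the latter problem. Proof rules for lower bounds [5] and higher moments [10] analyze a given program, while our lower bounds range over all ways of combining programs.

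We borrow several tools. Lemma 1 is the standard calculation behind the sequential Cramér–Rao inequality [17]. Nacu and Peres [14] likewise derive smoothness from a finite expected number of coin tosses. Our upper bounds use Bernoulli factories [9], namely Huber's linear factory [6], the Bernoulli race of Dughmi et al. [1], and a power-series device from [14]. Varying the mass of one outcome to force a sampler to wait, as in Theorem 5, is also used for a different problem in [18].

*Organization of the paper.* Section 2 fixes the model. Section 3 characterizes the achievable rules, Section 4 treats higher moments, and Section 5 treats positive almost-sure termination. Section 6 presents the array programs, and Section 7 lists remaining questions.

## 2 Programs and Combinators

We adopt the language and run-time model of [8]. Assignments, guard evaluations and $\texttt{skip}$ take one step each, and an assignment may sample from any discrete distribution. Fix a countable set $\mathsf{Out}\supseteq\{0,1\}$ of *outcomes*. The outcome of a run is a function of its final state.

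The programs to be combined contain no non-deterministic choice, start in a fixed state $\sigma$, take at least one step, and terminate almost surely. A run of $C_i$ has a random outcome $X_i$ and a random run-time $T_i$, where $\mathsf E\,T_i=\mathsf{ert}[C_i](\mathbf 0)(\sigma)$. The program is *positively almost-surely terminating* (PAST) if this value is finite. A tuple $(C_1,\dots,C_k)$ is *equivalent* if all $X_i$ have the same distribution, which we denote by $\mu$.

Every joint distribution of an outcome and an even positive run-time belongs to some program. Indeed, if $\rho$ is a distribution of pairs $w=(w_1,w_2)\in\mathsf{Out}\times\mathbb N$, then
$$w:\approx\rho;\ \ \texttt{while}\ (w_2>0)\ \{w:=(w_1,w_2-1)\}$$
delivers $w_1$ after $2w_2+2$ steps. We may therefore specify programs by such joint distributions.

**Definition 1 (Combinators).** A *combinator* $K$ is a randomized strategy that repeatedly takes one of two actions, depending on everything it has seen.

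- It advances a fresh or suspended run of some $C_i$ by one step. It learns whether this run has terminated and, if so, its outcome.
- It returns an outcome and stops.

Distinct runs are independent. We write $Z$ for the total number of steps and call $\mathsf E Z$ the *cost* of $K$ on the tuple.

The combinator's own computation is not charged, in either our lower or our upper bounds.

**Definition 2 (Soundness).** $K$ is *sound* if on every equivalent tuple it returns each $x$ with probability at most $\mu(x)$. Let $Y$ be the indicator that $K$ returns $1$. The *error* of $K$ on an equivalent tuple is $|\mathsf EY-\mu(1)|$.

Whenever a sound combinator has finite cost, it terminates almost surely and so samples exactly from $\mu$. We call $K$ *bounded* if $Z$ is bounded by a constant. The bounded combinator $K_n$ follows $K$ but returns $0$ instead of making step $n+1$. By Markov's inequality, its error exceeds that of $K$ by at most $\mathsf EZ/n$.

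A *transcript* is a finite sequence of actions and observations. Its probability obeys a *product formula*, with one factor depending only on $K$ and one factor for each run. The factor of a run of $C_i$ is $\Pr(X_i=x,\,T_i=t)$ if the run ended with $x$ after $t$ steps. It is $\Pr(T_i>t)$ if the run is unfinished after $t$ steps.

## 3 The Optimal Rule for Expected Run-Times

A correct combinator must be sensitive to the outcomes of at least one program. If we make a tiny fraction of that program's runs very slow, this sensitivity hardly changes. The fast runs may then be biased, and the combinator can compensate only by completing slow runs. We now make this precise.

### 3.1 Programs with Rare Slow Runs

Fix an even $a\ge2$. The program $B(p)$ takes $a$ steps and produces a bit of mean $p$. For even $L>a$, the program $B(p,\delta,L,z)$ behaves as follows.

- With probability $1-\delta$ the run is *fast*. It takes $a$ steps and produces a bit of mean $p$.
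- With probability $\delta$ the run is *slow*. It takes $L$ steps and produces a bit of mean $z$.

A *probe* is a run that has been advanced at least $a$ times. On these programs a sound combinator almost surely makes a probe before returning. A transcript without probes has the same probability on $(B(0),\dots,B(0))$ and $(B(1),\dots,B(1))$, and every outcome is forbidden on one of these tuples.

**Lemma 1 (Sensitivity).** *Let a bounded combinator run on a tuple of these programs, not necessarily equivalent. Let $\theta$ be the parameter $p$ or $z$ of one program. Let $V$ count the completed runs whose outcome is governed by $\theta$, and let $U$ be the sum of $X-\theta$ over their outcomes $X$. Then $\mathsf EY$ is a polynomial in the parameters, and*
$$|\partial_\theta\mathsf EY|\le\mathsf EV,\qquad \mathsf E\,U^2\le\tfrac14\mathsf EV,\qquad \partial_\theta\mathsf EY=\frac{\mathsf E[YU]}{\theta(1-\theta)}\quad(0<\theta<1).$$

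*Proof.* The product formula expresses $\mathsf EY$ as a finite sum of polynomials. Differentiating it gives the last identity.

For the inequalities, draw each outcome only when its run is completed. Then $U$ is a sum of martingale differences, so $\mathsf EU^2=\theta(1-\theta)\mathsf EV$. A change of $\theta$ by $h$ can be coupled so that it alters each drawn outcome with probability $|h|$. It thus alters the execution with probability at most $|h|\,\mathsf EV$. ∎

For a bounded combinator, let $F(p_1,\dots,p_k)$ be the value of $\mathsf EY$ on $(B(p_1),\dots,B(p_k))$. Choose $p\in[\frac13,\frac23]$ maximizing $\sum_i\partial_iF(p,\dots,p)$. We call the numbers
$$\lambda_i=|\partial_iF(p,\dots,p)|$$
the *weights* of the combinator. Suppose that its error is at most $\varepsilon$ on $(B(\frac13),\dots,B(\frac13))$ and on $(B(\frac23),\dots,B(\frac23))$. Then the mean value theorem gives
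$$\textstyle\sum_i\lambda_i\ \ge\ 1-6\varepsilon. \tag{1}$$

Now fix $L$ and $\delta_1,\dots,\delta_k\in[0,\delta]$, where $\delta\le\frac1{12}$. Put $\mathcal B_0=(B(p),\dots,B(p))$. For $z\in[0,1]^k$, let $\mathcal B(z)$ be the tuple with members
$$B(p_i,\delta_i,L,z_i),\qquad p_i=\frac{p-\delta_iz_i}{1-\delta_i}.$$
Each member produces a bit of mean $p$, so $\mathcal B(z)$ is equivalent. Also $|p_i-p|\le\delta$, and hence $p_i\in[\frac14,\frac34]$.

**Lemma 2 (Slow runs must be completed).** *Suppose that a bounded combinator has error at most $\varepsilon$, and makes at most $M$ probes on average, on $\mathcal B_0$ and on every $\mathcal B(z)$. Let $W_i(z)$ be the expected number of slow runs of the $i$-th program that it completes on $\mathcal B(z)$. Then*
$$\int_{[0,1]^k}W_i(z)\,dz\ \ge\ \delta_i\big(\lambda_i-16M\sqrt\delta\big)-2\varepsilon .$$

*Proof.* Let $G$ denote $\mathsf EY$ as a polynomial in the $2k$ independent parameters $p_j,z_j$. Put $\ell=\partial_iF(p,\dots,p)$. We first show that, at the parameters of every $\mathcal B(z)$,
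$$|\partial_{p_i}G-\ell|\le16M\sqrt\delta. \tag{2}$$

Put $v=p(1-p)$ and $v_i=p_i(1-p_i)$. Lemma 1 gives
$$\partial_{p_i}G=\mathsf E[YU]/v_i,\qquad \ell=\mathsf E[Y^0U^0]/v,\qquad |\ell|\le M,$$
where the superscript $0$ refers to $\mathcal B_0$.

Couple the two executions by giving corresponding runs the same outcome and the combinator the same random choices. They agree unless a slow run is probed. This event $A$ has probability at most $\delta M$. Outside $A$ we have $Y=Y^0$, and $|U-U^0|$ is at most $\delta$ times the number of probes. By Cauchy–Schwarz, both $\mathsf E[|U|\mathbf 1_A]$ and $\mathsf E[|U^0|\mathbf 1_A]$ are at most $\sqrt{(M/4)\,\delta M}$. Therefore
$$|\mathsf E[YU]-\ell v|\le M\delta+M\sqrt\delta\le2M\sqrt\delta .$$
Together with $|v-v_i|\le\delta$ and $v_i\ge\frac3{16}$, this proves (2).

Now move $z_i$ from $0$ to $1$, adjusting $p_i$ as in the definition of $\mathcal B(z)$. The outcome distribution stays fixed, so $G$ changes by at most $2\varepsilon$. Its derivative along this path is
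$$\partial_{z_i}G-\frac{\delta_i}{1-\delta_i}\,\partial_{p_i}G .$$
Lemma 1 gives $|\partial_{z_i}G|\le W_i$. Hence
$$\int_0^1W_i\,dz_i\ \ge\ \delta_i\Big|\int_0^1\partial_{p_i}G\,dz_i\Big|-2\varepsilon .$$
Apply (2) and integrate over the other coordinates. ∎

### 3.2 Achievable Rules

**Definition 3 (Achievable rules).** A function $\varphi\colon[2,\infty)^k\to[0,\infty)$ is *achievable* if one sound combinator has, for every $b$, cost at most $\varphi(b)$ on all equivalent tuples with $\mathsf E\,T_i\le b_i$ for all $i$.

**Theorem 1 (Optimality of probabilistic choice).** *A function $\varphi$ is achievable if and only if there is a probability vector $\lambda$ such that*
$$\varphi(b)\ \ge\ \lambda_1b_1+\dots+\lambda_kb_k\qquad\text{for all }b\in[2,\infty)^k .$$

*Proof.* Given $\lambda$, select $C_i$ with probability $\lambda_i$ and run it to completion.

Conversely, let $K$ achieve $\varphi$. Take $a=2$, and let $\lambda^{(n)}$ be the weight vector of $K_n$ for $n\ge2$. By Lemma 1 its entries are at most $\varphi(2,\dots,2)$. By (1) their sum is at least $1-6\varphi(2,\dots,2)/n$. So a subsequence converges to a vector $\lambda^*\ge0$ with $\sum_i\lambda^*_i\ge1$. This vector depends only on $K$.

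Fix $b$ and $\delta\in(0,\frac1{12}]$, and put $M=\varphi(b)$. Choose an even $L>2$ so large that $\delta_i=(b_i-2)/(L-2)\le\delta$ for all $i$. The $i$-th member of $\mathcal B(z)$ then has expected run-time $b_i$. Thus Lemma 2 applies to $K_n$ with $\varepsilon=M/n$.

Almost surely $K_n$ makes at least two steps, and completing $s\ge1$ slow runs takes at least $sL\ge2+s(L-2)$ steps. Averaging the cost over $z$ therefore gives
$$\varphi(b)\ \ge\ 2+(L-2)\sum_i\int W_i(z)\,dz\ \ge\ 2+\sum_i(b_i-2)\big(\lambda_i^{(n)}-16M\sqrt\delta\big)-\frac{2kLM}{n}.$$
Let $n\to\infty$ along the subsequence, and then let $\delta\to0$. We obtain $\varphi(b)\ge2+\sum_i\lambda^*_i(b_i-2)$. The claim follows with $\lambda=\lambda^*/\sum_i\lambda_i^*$. ∎

Some $\lambda_i$ is positive, so no achievable rule for two programs depends only on $\min\{b_1,b_2\}$. For symmetric $\varphi$, averaging over both orders gives $\varphi(b_1,b_2)\ge(b_1+b_2)/2$, which a fair coin attains.

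## 4 Bounds from Higher Moments

The proof of Theorem 1 uses programs with heavy tails and hides $b$ from the combinator. We now restrict the tails and reveal the bounds.

Let $q\in[1,\infty]$, let $a\ge2$ be even, and let $b\ge a$. Write $\|T\|_q=(\mathsf E\,T^q)^{1/q}$, and let $\|T\|_\infty$ be the worst-case run-time. An equivalent pair is *$(q,a,b)$-bounded* if
$$\min_i\|T_i\|_q\le a\qquad\text{and}\qquad\max_i\|T_i\|_q\le b .$$
Combinators in this section may depend on $q$, $a$ and $b$. We put $\gamma=q/(3q-2)$, with $\gamma=1/3$ for $q=\infty$.

### 4.1 Lower Bounds

Let $\mathcal H(a,\delta,L)$ be the following set of equivalent pairs. One member is $B(p)$ for some $p\in[\frac13,\frac23]$. The other is $B(p)$ or has the form $B(p',\delta,L,z)$.

**Lemma 3 (Probe or wait).** *Let $M\ge1$, let $\delta=(128M)^{-2}$, and let $L>a$ be even. A combinator with error at most $\delta/32$ on all pairs in $\mathcal H(a,\delta,L)$ has cost at least $\min\{aM,\ \delta L/8\}$ on one of them.*

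*Proof.* Suppose that the cost is at most $aM$ on all these pairs. For $n\ge32aM/\delta$, the combinator $K_n$ has error at most $\delta/16$ and makes at most $M$ probes on average. By (1), one of its weights, say $\lambda_1$, is at least $3/8$.

Apply Lemma 2 with $\delta_1=\delta$ and $\delta_2=0$. It yields a $z$ with
$$W_1(z)\ge\delta\big(\tfrac38-\tfrac18\big)-\tfrac\delta8=\tfrac\delta8 .$$
Each completed slow run takes $L$ steps. ∎

**Theorem 2 (Lower bound under moment bounds).** *Every sound combinator has cost at least $2^{-19}a(b/a)^\gamma$ on some $(q,a,b)$-bounded pair with outcomes in $\{0,1\}$.*

*Proof.* If $b\le4a$, it suffices that a probe is needed. Otherwise put $M=(b/a)^\gamma$ and $\delta=(128M)^{-2}$. Let $L$ be the largest even number not exceeding $\frac b2\delta^{-1/q}$, so that $L\ge\frac b4\delta^{-1/q}>a$.

All pairs in $\mathcal H(a,\delta,L)$ are $(q,a,b)$-bounded, because $a+\delta^{1/q}L\le b$. We may assume that the cost on them is finite, so the error is zero. Since $b=aM^{3-2/q}$,
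$$\delta L/8\ \ge\ b\,\delta^{1-1/q}/32\ \ge\ 2^{-19}\,b\,M^{-2+2/q}\ =\ 2^{-19}aM .$$
Lemma 3 completes the proof. ∎

Tolerating a small error does not remove the obstruction.

**Corollary 1 (Approximate sampling).** *Let $0<\varepsilon\le2^{-19}$. A combinator with error at most $\varepsilon$ on all equivalent pairs with $\min_i\|T_i\|_\infty\le a$ has cost $\Omega(a/\sqrt\varepsilon)$ on one of them.*

*Proof.* Use Lemma 3 with $\delta=32\varepsilon$ and $L\ge8aM/\delta$. ∎

### 4.2 Upper Bounds

To match Theorem 2, a combinator must be able to abandon a run and then repair the resulting bias. We use the following result of Huber [6, Theorem 1]. For known $c>1$ and $\epsilon\in(0,1)$, there is an algorithm that turns a coin of unknown bias $s\le(1-\epsilon)/c$ into a coin of bias $cs$, using at most $9.5\,c/\epsilon$ tosses on average.

A *draw* from a sub-distribution $\nu$ yields $x$ with probability $\nu(x)$ and fails with the remaining probability.

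**Lemma 4 (Residual sampling).** *Let $\mu$ be a distribution on $m$ outcomes, and let $\nu\le(1-u)\mu$ be a sub-distribution, where $u\in(0,1)$ is known. Put $w=1-\sum_x\nu(x)$. One can sample exactly from $(\mu-\nu)/w$ with an expected number $O(m/(uw))$ of independent draws from $\mu$ and $\nu$.*

*Proof.* Draw $x$ from $\mu$, reject it with probability $r=\nu(x)/\mu(x)$, and repeat until acceptance. This gives the required distribution after $1/w$ attempts on average. It remains to build a coin of bias $r$.

Repeatedly select $\mu$ or $\nu$ by a fair coin and draw from it, until $x$ appears. This takes at most $2/\mu(x)$ draws on average. The last draw comes from $\nu$ with probability $s=r/(1+r)$.

As $2s\le1-u/2$, Huber's algorithm produces a coin of bias $2s$ from at most $38/u$ such races on average. Choose $J\ge1$ with $\Pr(J=j)=2^{-j}$ and toss $J$ of these coins. All of them show heads with probability $\sum_{j\ge1}s^j=r$.

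By Wald's identity, one attempt uses on average at most
$$1+\sum_{x:\mu(x)>0}\mu(x)\cdot2\cdot\frac{38}u\cdot\frac2{\mu(x)}\ \le\ \frac{153\,m}u$$
draws. ∎

We also need a test for slowness. An *$n$-trial* tries to complete $n$ successive fresh runs of $C_1$ within $3an$ steps in total. For a fixed $\kappa$, the procedure $\mathrm{test}(n)$ performs $\kappa$ independent $n$-trials and *passes* if at least one succeeds. Put $\theta_n=\mathsf E\min\{T_1/a,\,n\}$.

**Lemma 5 (Testing).** *The procedure $\mathrm{test}(n)$ passes with probability at most $\kappa e^{3-\theta_n/2}$. If $\|T_1\|_q\le a$ and $q'=\min\{q,2\}$, it fails with probability at most $(2n^{1-q'})^\kappa$.*

*Proof.* Let $S$ be the sum of $n$ independent copies of $\tau=T_1/a$. From $1-e^{-y}\ge\frac12\min\{y,1\}$ we get
$$\Pr(S\le3n)\le e^3\big(\mathsf E\,e^{-\tau/n}\big)^n\le e^3\Big(1-\frac{\theta_n}{2n}\Big)^n\le e^{3-\theta_n/2}.$$

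Now let $\|\tau\|_q\le1$. Some copy exceeds $n$ with probability at most $n^{1-q'}$. After capping each copy at $n$, the sum has mean at most $n$ and variance at most $n^{3-q'}$. Chebyshev's inequality then gives $\Pr(S>3n)\le2n^{1-q'}$. ∎

**Theorem 3 (Upper bound under moment bounds).** *Let $|\mathsf{Out}|=m<\infty$. Some sound combinator has cost $O(m\,a(b/a)^\gamma)$ on all $(q,a,b)$-bounded pairs. The hidden constant depends only on $q$.*

*Proof.* For $q=1$, run $C_1$. For $q>1$, put $h=\lceil(b/a)^\gamma\rceil+1$ and $\kappa=\lceil3/(q'-1)\rceil$, so that $b\le ah^{3-2/q}$. The combinator has four stages.

1. If $\mathrm{test}(h)$ fails, complete a run of $C_2$ and return its outcome.
2. With probability $1-1/h$, advance a fresh run of $C_1$, the *main run*, by up to $ah$ steps. If it terminates, return its outcome.
3. If $\mathrm{test}(h^2)$ passes, complete the main run, starting it if necessary, and return its outcome.
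4. Otherwise return a sample obtained from Lemma 4 with $u=1/h$. Draws from $\mu$ are complete runs of $C_2$. Draws from $\nu$ are fresh executions of stage 2.

*Soundness.* Stage 2 produces a sub-distribution $\nu\le(1-1/h)\mu$. Given that it returns nothing, the outcome of the main run has distribution $(\mu-\nu)/w$. Stage 4 has this distribution too. The tests are independent of the main run, so the result has distribution $\mu$.

*Cost.* We use three estimates. First, for either test,
$$\Pr(\text{the test fails})\cdot\mathsf E\,T_2=O(a). \tag{3}$$
This is clear if $\|T_2\|_q\le a$. Otherwise $\|T_1\|_q\le a$, so the test fails with probability at most $2^\kappa h^{-3}$, while $\mathsf E\,T_2\le ah^3$.

Second, let $\pi_n$ be the probability that $\mathrm{test}(n)$ passes. By Lemma 5,
$$\pi_n(1+\theta_n)=O(1). \tag{4}$$

Third, runs longer than $ah^3$ contribute at most $b^q/(ah^3)^{q-1}\le ah$ to $\mathsf E\,T_1$, and nothing if $q=\infty$. Since $\min\{T_1,ah^3\}\le h\min\{T_1,ah^2\}$, we get
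$$\mathsf E\,T_1\le ah(1+\theta_{h^2}). \tag{5}$$

Stages 1 and 2 cost $O(ah)$, using (3). Stage 2 returns nothing with probability
$$w\le1/h+\Pr(T_1>ah)\le(1+\theta_h)/h .$$
So the test in stage 3 contributes at most $\pi_hw\cdot3\kappa ah^2=O(ah)$, by (4). Completing the main run contributes at most $\pi_{h^2}\mathsf E\,T_1=O(ah)$, by (4) and (5). Finally, a draw from $\nu$ takes at most $a\theta_h$ steps on average. By (3) and (4), stage 4 therefore contributes at most
$$\pi_h\,w\,(1-\pi_{h^2})\cdot O(mh/w)\cdot(\mathsf E\,T_2+a\theta_h)=O(mah). \qquad∎$$

## 5 Positive Almost-Sure Termination

Sequential composition does not preserve PAST [8]. We now ask whether a combinator can inherit PAST from whichever of two programs has it. By Theorem 1, its cost cannot be bounded in terms of that program's expected run-time. The cost may nevertheless be finite.

### 5.1 Finitely Many Outcomes

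**Theorem 4 (PAST can be inherited).** *If $\mathsf{Out}$ is finite, some sound combinator has finite cost on every equivalent pair with at least one PAST member.*

*Proof.* The combinator proceeds in rounds $j=1,2,\dots$. Round $j$ first elects a leader and then grants a *worker* up to $4^j$ steps.

*Leaders.* For each $i$, make $2^j$ fresh runs of $C_i$, each cut off after $j$ steps, and let $e_{i,j}$ be their average length. The leader $\ell_j$ is the least $i$ minimizing $\lceil e_{i,j}-1/j\rceil$. An election takes $O(4^j)$ steps.

Suppose that some member is PAST, and let $i^*$ be the least $i$ minimizing $\lceil\mathsf E\,T_i\rceil$. By Hoeffding's inequality, with probability at least $1-4\exp(-2^{j+1}/j^4)$ both $i$ satisfy
$$\mathsf E\min\{T_i,j\}-2/j\ <\ e_{i,j}-1/j\ <\ \mathsf E\,T_i .$$
The left side converges to $\mathsf E\,T_i$. For large $j$ these inequalities therefore force $\ell_j=i^*$. Let $S$ be the last round with $\ell_S\ne i^*$, or $0$ if there is none. It follows that
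$$\mathsf E\,32^S<\infty. \tag{6}$$

*The worker.* The elections are independent of the worker's runs, so we condition on the whole sequence of leaders. Let $\nu_j$ be the sub-distribution of outcomes returned in rounds $1,\dots,j$. We can draw from $\nu_j$ in at most $4^{j+1}$ steps, by replaying the worker's first $j$ rounds with the recorded leaders and fresh randomness.

An *epoch* begins in round $s+1$ if $s=0$ or $\ell_{s+1}\ne\ell_s$. The worker then abandons its current task. It draws $\Delta\ge0$ with $\Pr(\Delta\ge d)=8^{-d}$ and idles for $\Delta$ rounds. After that it starts a new task, whose result it returns if the task finishes within the epoch.

- For $s=0$, the task is one run of the leader.
- For $s>0$, the task is the procedure of Lemma 4 with $\nu=\nu_s$ and $u=8^{-s}$. Draws from $\mu$ are runs of the leader.

*Soundness.* We show by induction on $j$ that
$$\mu-\nu_j\ge8^{-j}\mu .$$
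This proves soundness and justifies the use of Lemma 4. Let round $j$ belong to the epoch that began in round $s+1$. If this epoch were never interrupted, it would contribute exactly $\mu-\nu_s$. Independently of the task, the worker idles through round $j$ with probability $8^{-(j-s)}$. Thus $\mu-\nu_j\ge8^{-(j-s)}(\mu-\nu_s)\ge8^{-j}\mu$.

*Cost.* Let $S=s$. The final epoch begins in round $s+1$ and has leader $i^*$. It is reached with probability $w=1-\sum_x\nu_s(x)$. By Lemma 4, the number $R$ of steps in its task satisfies
$$w\,\mathsf ER=O\big(|\mathsf{Out}|\,8^s(\mathsf E\,T_{i^*}+4^s)\big).$$
The task finishes by the first round $j\ge s+1+\Delta$ with $4^j\ge R$. All rounds up to that one take $O(4^{s+\Delta}+R)$ steps, and $\mathsf E\,4^\Delta<\infty$. The conditional cost is therefore $O(|\mathsf{Out}|\,32^s\,\mathsf E\,T_{i^*})$. Now apply (6). ∎

### 5.2 Infinitely Many Outcomes

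**Theorem 5 (PAST cannot be inherited).** *If $\mathsf{Out}$ is infinite, every sound combinator has infinite cost on some equivalent pair in which one member always takes two steps.*

*Proof.* Suppose that a sound $K$ has finite cost on all such pairs. Let $Q(\rho)$ be the program that samples from $\rho$ in two steps. We write $\mathsf E_\rho$ and $\Pr_\rho$ for executions on $(Q(\rho),Q(\rho))$.

*A rare outcome is often returned after one sighting.* The distributions on $\mathsf{Out}$ form a complete metric space under total variation distance. Each map $\rho\mapsto\mathsf E_\rho\min\{Z,n\}$ is continuous, since it involves at most $n$ runs. Hence the sets
$$\{\rho:\mathsf E_\rho(Z-n)_+\le\tfrac18\}=\bigcap_{n'\ge n}\{\rho:\mathsf E_\rho\min\{Z,n'\}-\mathsf E_\rho\min\{Z,n\}\le\tfrac18\}$$
are closed. They cover the space because all costs are finite. By Baire's theorem, for some $n\ge1$ the set has an interior point $\rho$, which we may take to have finite support.

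Choose $\eta\in(0,1/(8n^2)]$ so small that this set contains $\rho_x=(1-\eta)\rho+\eta\langle x\rangle$ for every $x$ outside the support of $\rho$.

Under $\Pr_{\rho_x}$, the combinator returns $x$ with probability $\eta$. It never does so without having seen $x$, since such a transcript would violate soundness under $\Pr_\rho$. The expected number of steps after the first sighting of $x$ is at most
$$n\Pr\nolimits_{\rho_x}(x\text{ is seen within }n\text{ steps})+\mathsf E_{\rho_x}(Z-n)_+\le n^2\eta+\tfrac18\le\tfrac14 .$$
Each step reveals $x$ with conditional probability at most $\eta$. A second sighting thus has probability at most $\eta/4$. So with probability at least $3\eta/4$, the combinator returns $x$ after exactly one sighting.

Let $H_x$ be the set of transcripts possible under $\Pr_{\rho_x}$ that return $x$ after exactly one sighting, made in a run of the first program. After exchanging the programs if necessary, there is an infinite set $\Gamma$ of outcomes outside the support of $\rho$ with
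$$\Pr\nolimits_{\rho_x}(H_x)\ge\eta/4\qquad(x\in\Gamma). \tag{7}$$

*The hard pair.* Remove one element $y$ from $\Gamma$. Choose $p_x>0$ with $\sum_{x\in\Gamma}p_x=\eta/2$, and put
$$\mu=(1-\eta)\rho+\frac\eta2\langle y\rangle+\sum_{x\in\Gamma}p_x\langle x\rangle,\qquad r_x=\frac{\eta}{16p_x}.$$
Let $C_2=Q(\mu)$. Let $C_1$ also sample from $\mu$ in two steps, except that each outcome $x\in\Gamma$ takes an even number $L_x>\max\{2,r_x\}$ of steps.

Fix $x\in\Gamma$. Let $G_x$ be the set of transcripts possible on $(C_1,C_2)$ that return $x$ within $r_x$ steps, and let $g_x$ be its probability. None of these transcripts sees $x$ in a run of $C_1$, so $G_x$ and $H_x$ are disjoint.

Consider the variant $C_1^x$ of $C_1$ that produces

- $x$ after two steps, with probability $p_x$;
- $y$ after two steps, with probability $\eta/2-p_x$;
- $y$ after $L_x$ steps, with probability $p_x$;

and is otherwise unchanged. It has the same outcome distribution and the same run-time distribution as $C_1$. We evaluate $H_x$ and $G_x$ on $(C_1^x,C_2)$ by the product formula.

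In a transcript of $H_x$, one factor changes from $\eta$ to $p_x$, and the others are as under $\Pr_{\rho_x}$. By (7), $H_x$ has probability at least $p_x/4$.

In a transcript of $G_x$, only the factors of runs of the first program that end with $y$ change. There are at most $r_x$ of them, and each is multiplied by $1-2p_x/\eta$. So $G_x$ has probability at least $(1-2p_xr_x/\eta)g_x=\frac78g_x$.

Soundness on $(C_1^x,C_2)$ gives $p_x/4+\frac78g_x\le p_x$, that is, $g_x\le\frac67p_x$. On $(C_1,C_2)$ the cost is finite, so $x$ is returned with probability exactly $p_x$. With probability at least $p_x/7$, this happens after more than $r_x$ steps. Hence
$$\mathsf EZ\ \ge\ \sum_{x\in\Gamma}\frac{r_xp_x}7\ =\ \sum_{x\in\Gamma}\frac\eta{112}\ =\ \infty,$$
a contradiction. ∎

## 6 Case Study: Sampling from Two Tables

So far the programs have been hidden from the combinator. We now fix two programs and prove a lower bound against every program, however it is constructed.

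The input consists of positive integers $N,L$ and two tables with $N$ rows each. Row $j$ of table $i$ has a flag $f_i[j]$ and bits $u_i[j,1],\dots,u_i[j,L]$. Its *value* is its first bit if it is unflagged, and the parity of its bits if it is flagged. The program $C_i$ computes the value $r$ of a random row of table $i$:

```
j :≈ Unif[1…N];  r := u_i[j,1];
if (f_i[j] = 1) {
    t := 2;
    while (t ≤ L) { r := r xor u_i[j,t];  t := t+1 }
} else { empty }
```

If a fraction $\beta_i$ of the rows of table $i$ is flagged, then
$$\mathsf{ert}[C_i](\mathbf 0)=3+(3L-1)\beta_i .$$
Let the precondition $P$ state that both tables have equally many rows of value $1$ and that at least one table has no flagged row. Under $P$ the programs are equivalent, and one of them takes three steps.

**Theorem 6 (A lower bound for all programs).** *Let $D$ be a program without non-deterministic choice that accesses the tables by reading individual cells. Suppose that on every input satisfying $P$ it has the same outcome distribution as $C_1$. Then for every integer $b\ge1$ there is an input satisfying $P$ on which both $C_i$ have expected run-time at most $99b$, while $D$ reads more than $b/2$ cells on average.*

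*Proof.* Put $\delta=(128b)^{-2}$ and $L=16b/\delta$. Call an input with this $L$ *admissible* if it satisfies $P$ and $\beta_1,\beta_2\le2\delta$. On admissible inputs, both expected run-times are at most $3+96b\le99b$.

Suppose that $D$ reads at most $b/2$ cells on average on every admissible input. Let $n=32b/\delta$, and let $D_n$ follow $D$ but return $0$ instead of making read $n+1$. On admissible inputs, $D_n$ departs from $D$ with probability at most $\delta/64$.

*From a program to a combinator.* For each $N$ we define a combinator $K^N$ for the pairs in $\mathcal H(2,\delta,L)$. It simulates $D_n$ on tables with $N$ rows, which it generates on demand. At the first access to a row of table $i$, it advances a fresh run of the $i$-th member of the pair by two steps.

- If the run terminates, the row is unflagged. Its first bit is the outcome, and its other bits are fair coins.
- Otherwise the row is flagged. Its bits are answered by fair coins until the last unread one is requested. Then $K^N$ completes the run and chooses that bit so that the parity equals the outcome.

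Repeated reads are answered consistently. The number of steps of $K^N$ is at most twice the number of reads. Moreover, $K^N$ behaves exactly like $D_n$ on a random input with independent rows. In that input every row has value $1$ with the same probability $p\in[\frac13,\frac23]$. One table has no flags, and each row of the other is flagged with probability at most $\delta$.

*Restoring the precondition.* By Chebyshev's inequality, the following hold with probability $1-o(1)$ as $N\to\infty$, uniformly over $\mathcal H(2,\delta,L)$.

- At most $2\delta N$ rows are flagged.
- The numbers of rows of value $1$ in the two tables differ by at most $N^{2/3}$.
- Each table has at least $N/4$ rows of each value.

In this event we equalize the two numbers. We do so in the table that cannot have flags, by flipping the first bits of a uniformly random set of rows of the appropriate value and number. The resulting input is admissible.

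For a fixed original input and fixed random choices, $D_n$ touches at most $n$ rows. It therefore touches a modified row with probability at most $4nN^{-1/3}$. On the modified input, $D$ returns $1$ with probability equal to the fraction of rows of value $1$ in the unmodified table, and this fraction has mean $p$.

Since $n$ does not depend on $N$, it follows that $K^N$ has error at most $\delta/64+o(1)$ and cost at most $b+o(1)$ on all of $\mathcal H(2,\delta,L)$. For large $N$, Lemma 3 with $a=2$ and $M=b$ gives a pair on which the cost is at least $\min\{2b,\delta L/8\}=2b$. This is a contradiction. ∎

If each step reads boundedly many cells, then $D$ has expected run-time $\Omega(b)$ on this input, although $C_1$ or $C_2$ finishes in three steps.

## 7 Conclusion

The ert calculus agrees with Nielson's logic on deterministic programs, but the classical passage from two run-time bounds to their minimum does not extend to probabilistic programs. For black-box choice between equivalent programs, the weighted average already present in the calculus is the best possible rule. With finitely many outcomes, bounds on $q$-th moments lower the exponent of the slower run-time to exactly $q/(3q-2)$, and PAST can still be inherited. With infinitely many outcomes even PAST is lost.

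Two questions remain open. Theorems 2 and 3 leave a gap in the dependence on the number of outcomes. We also do not know whether an analogue of Theorem 6 holds for two programs that are equivalent on all inputs.
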